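\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist{nosep}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pop}{\mathit{Pop}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Drawing Competitive Districts on Square Grids:\\ Strong Hardness and Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A district is \emph{competitive} if its vote share is close to one half, or if its swing voters can decide the election. Chuang, Hanguir and Stein proved that maximizing the number of competitive districts is NP-hard, even with two districts on a grid. Their reduction needs exponentially large populations and a sharp cutoff for competitiveness. We remove each of these two needs in a separate theorem. First, on square grids with \emph{one voter per cell}, and for any fixed $1\le k<d$, it is NP-complete to decide whether at least $k$ of $d$ districts can be competitive. Hence, already for two districts, no approximation ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, and the optimal running time on $n$ cells is $2^{\Theta(\sqrt n)}$ under the Exponential Time Hypothesis. The remaining case $k=d$ takes linear time if the population tolerance is a positive constant. Second, on square grids with one to four voters per cell, with $d$ part of the input and population tolerance below $1/4$, it is NP-hard to distinguish states in which all but $d^{4/5}$ districts can be exactly tied from states in which every district of every valid plan is unanimous.
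\end{abstract}

\section{Introduction}

A districting plan divides a state into connected regions of nearly equal population, and each region elects a representative. The choice of boundaries largely determines how many of these elections are real contests, and some states instruct their map drawers to favor competitive districts \cite{DDS}. It is natural to ask how hard that instruction is to follow.

Chuang, Hanguir and Stein \cite{CHS} showed that maximizing the number of competitive districts is NP-hard, even on a grid with two districts where valid plans are easy to find. Their reduction, from Subset Sum, leaves three ways in which the problem might still be tractable.
\begin{enumerate}
\item The populations are exponentially large. With polynomially many voters, their three-row instances can be solved by dynamic programming.
\item The theorem concerns the exact optimum, and leaves room for constant-factor approximations.
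\item As they point out, the reduction depends on whether a vote share lies just inside or just outside the competitive range. Widening that range slightly might remove the difficulty.
\end{enumerate}

\subsection{Contributions}

We show that none of the three leads to an efficient algorithm for the general problem, unless $\mathrm P=\mathrm{NP}$. Our results cover both notions of competitiveness in \cite{CHS}. All our instances are full square grids on which valid plans are easy to find.

Theorem~\ref{thm:unit} deals with the first two points. With one voter per cell and two districts, it is NP-complete to decide whether even one district can be competitive. The same holds for $k$ out of $d$ districts, for any fixed $1\le k<d$. Under the Exponential Time Hypothesis (ETH) the reduction excludes running time $2^{o(\sqrt n)}$, which is tight.

Theorem~\ref{thm:gap} deals with the third point, using cells of one to four voters, a growing number of districts, and population tolerance below $1/4$. Suppose we are promised that almost all districts can be made exactly 50--50. It is still NP-hard to find a valid plan with a single district that is not 100--0.

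Finally, Theorem~\ref{thm:all} shows that the restriction $k<d$ is necessary. For fixed $d$ and fixed positive tolerance, a large square grid with one voter per cell has a plan in which \emph{all} districts are competitive exactly when the state as a whole is competitive.

\section{Related Work}

\paragraph{Competitive districts.}
DeFord, Duchin and Solomon \cite{DDS} study vote-band measures, and the swing-voter measure is due to Chuang et al.\ \cite{CHS}. Theorems 1 and 2 and Corollary 4 of \cite{CHS} are the results closest to ours, and the strongest we know for this problem. Dharangutte et al.\ \cite{DGHY} study a packing variant, in which districts need not cover the state or have equal populations and the goal is to maximize the population covered by competitive districts. They prove NP-hardness on planar graphs, and hardness of approximation within $n^{1/2-\gamma}$ for every $\gamma>0$ on general graphs. For districts of bounded radius in planar graphs, Chen et al.\ \cite{CCD} give that variant a constant-factor approximation, and an approximation scheme if the vote band is slightly widened. The districts in Theorem~\ref{thm:gap} have bounded radius, so neither guarantee extends to complete plans. Boehmer, Koana and Niedermeier \cite{BKN} study the parameterized complexity of connected districts with small margins of victory.

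\paragraph{Connected partitions.}
Dyer and Frieze \cite{DF} proved that partitioning planar graphs into small connected parts of equal size is NP-hard. Demaine et al.\ \cite{DLRU} proved the same for splitting a rectangular grid into two connected parts when some cells are preassigned. On the positive side, Soltan, Yannakakis and Zussman \cite{SYZ} split 3-connected graphs with two vertex types into two connected parts balanced in both types, and ask about more parts and more types. Theorem~\ref{thm:all} is a result of this kind for large square grids.

\paragraph{Techniques we borrow.}
Lemma~\ref{lem:steiner} adapts Garey and Johnson's reduction from planar vertex cover to rectilinear Steiner trees \cite{GJ}. We start it from the grid-embedded formulas of de Berg et al.\ \cite{BBKMZ} and keep the scaling factor constant. In Theorem~\ref{thm:gap}, reading a tiling as an orientation of wires is a standard method; see \cite{ADDLZ}. Letting wires of different weights cross at one vertex resembles a device used for planar flow problems \cite{BS}. The rigidity of the brick pattern is familiar from domino tilings \cite{T}.

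\section{Preliminaries and Problem Formulation}

\subsection{Voting setting}
We use the model of \cite{CHS}. The state is an $N\times N$ grid of $n=N^2$ cells, and two cells are adjacent if they share a side. Cell $(i,x)$ lies in row $i$, counted from the top, and column $x$. Each voter supports Party A, supports Party B, or is a swing voter. For a set $D$ of cells we write $A(D)$, $B(D)$, $S(D)$ for the three counts and $\Pop(D)$ for their sum. The total population is $P$. A \emph{unit grid} is a square grid with exactly one voter in every cell.

\subsection{Districtings and Competitive Districts}
A \emph{plan} is a partition of the cells into $d$ districts. It is \emph{$\eps$-valid} if every district is connected and has population between $(1-\eps)P/d$ and $(1+\eps)P/d$. The parameters $\eps$ and $\delta$ are fixed rational numbers throughout.

\begin{definition}
A set $D$ without swing voters is \emph{$\delta$-vote-band competitive ($\delta$-VBC)} if $B(D)/\Pop(D)\in[\frac12-\delta,\frac12+\delta]$. A set $D$ is \emph{swing} if $S(D)\ge|A(D)-B(D)|$.
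\end{definition}

A statement about \emph{competitive} districts is asserted for both notions: for $\delta$-VBC with any $\delta\in[0,\frac12)$, on states without swing voters, and for swing. A district without swing voters is \emph{tied} if $A(D)=B(D)$, and \emph{unanimous} if all its voters support one party. Tied districts are always competitive, and unanimous districts never are.

\subsection{Maximizing Competitive Districts}
The problems $\delta$-VBC-Max and Swing-Max ask for an $\eps$-valid plan with as many competitive districts as possible. We work with their decision version.

\begin{definition}
The problem \emph{$(k,d)$-Competitive} asks whether a given state has an $\eps$-valid plan with $d$ districts of which at least $k$ are competitive.
\end{definition}

\section{Hardness results}

Our two main theorems both cover the range $0<\eps<\frac16$ considered in \cite{CHS}.

\begin{thm}[One Voter per Cell]\label{thm:unit}
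Fix $\eps\in[0,1)$ and integers $1\le k<d$. On unit grids, $(k,d)$-Competitive is NP-complete, and under ETH it has no $2^{o(\sqrt n)}$-time algorithm. This holds even when $d$ divides $N$, so that horizontal stripes form a $0$-valid plan.
\end{thm}

For $k=1$ the question is whether the optimum is zero. So for every fixed $d\ge2$, neither $\delta$-VBC-Max nor Swing-Max has a polynomial-time approximation with any ratio on unit grids, unless $\mathrm P=\mathrm{NP}$.

\begin{thm}[Ties versus Unanimity]\label{thm:gap}
Fix $\eps\in[0,\frac14)$. Suppose we are given a square grid with cell populations in $\{1,2,3,4\}$ and no swing voters, together with a $0$-valid plan with $d=P/4$ districts. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item \textsc{Yes}: some $0$-valid plan has at least $d-d^{4/5}$ tied districts.
\item \textsc{No}: in every $\eps$-valid plan, every district is unanimous.
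\end{itemize}
\end{thm}

\subsection{One voter per cell}

We reduce from \emph{Grid Embedded SAT}. The input is a CNF formula $\varphi$ with at most three literals per clause and at most three occurrences per variable, together with a subdivision of its variable--clause incidence graph as a subgraph of the $m\times m$ grid. The question is whether $\varphi$ is satisfiable. By the polynomial-time reduction of de Berg et al.\ \cite[Section 3]{BBKMZ}, this problem is NP-hard, and under ETH it has no $2^{o(m)}$-time algorithm. We pass through an intermediate problem about connecting cells.

\begin{lemma}[Connecting Terminals]\label{lem:steiner}
From an instance of Grid Embedded SAT one can compute in polynomial time a $w\times w$ box of cells with $w=O(m)$, a set $T$ of its cells that contains its top row, and a nonnegative integer $K\le w^2$, with the following properties. Below, $Z$ denotes a set of cells of the box that is disjoint from $T$.
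\begin{enumerate}[label=(\alph*)]
\item If $T\cup Z$ is connected for some $Z$ with $|Z|\le K$, then $\varphi$ is satisfiable.
\item If $\varphi$ is satisfiable, there is a $Z$ with $|Z|=K$ such that $T\cup Z$ is connected, and every other cell of the box has a path avoiding $T\cup Z$ to the left, right or bottom side.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{apdx:steiner}. To use it, we place just enough Party B voters for $k$ competitive districts of the smallest legal total size. Those districts must then collect every Party B voter and everything these voters fence off, which leaves exactly $K$ cells with which to connect $T$.

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Membership in NP is clear. Our instances have no swing voters. Let $\beta=\frac12-\delta$ for the vote-band notion and $\beta=\frac12$ for the swing notion. Every competitive district has $B(D)\ge\beta\Pop(D)$, and every district with $B(D)=\beta\Pop(D)$ is competitive.

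Take $w,T,K$ from Lemma~\ref{lem:steiner}, and let $N=\kappa w$ and $P=N^2$. Define
\[
\mu=\frac1d\max\{k(1-\eps),\ d-(d-k)(1+\eps)\},\qquad \ell=\frac{\mu P}{k},\qquad \ell'=\frac{(1-\mu)P}{d-k}.
\]
Any $k$ districts of an $\eps$-valid plan contain at least $\mu P=k\ell$ voters. Since $\mu\le k/d$, we have $(1-\eps)P/d\le\ell\le P/d\le\ell'\le(1+\eps)P/d$. We choose the constant $\kappa$ so that $N/d$, $\ell/N$, $\ell'/N$ and $\beta\ell$ are integers, and large enough for the estimates below.

\step{The layout.}
The \emph{block} $Y$ consists of the first $R$ rows, the first $r_1$ cells of row $R+1$, and the first $r_2$ cells of row $R+2$, where $N\ge r_1\ge r_2\ge w+1$. Place the box in rows $R+2,\dots,R+w+1$ and columns $2,\dots,w+1$, so that it meets $Y$ exactly in its top row. Choose $R,r_1,r_2$ so that
\[
|Y\cup T|=k\ell-K .
\]
This is possible because $r_1+r_2$ ranges over at least $N$ consecutive integers. As $|T|+K\le2w^2$, we get $k\ell/N-w-2\le R\le k\ell/N$. For large $\kappa$, it follows that $R>(k-1)\ell/N$ and that the box lies strictly above row $(k\ell+\ell')/N$.

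Let $W_1,\dots,W_{k-1}$ be the first $k-1$ stripes of $\ell/N$ rows, and let $W_k$ be the rest of $Y\cup T$. Then $|W_k|=\ell-K\ge\beta\ell$.

\step{The voters.}
Put $g=\lfloor(1-\eps)P/(dN)\rfloor$. Mark the cells of $T$, the cells of $Y$ in rows $R$, $R+1$ and $R+2$, and every $g$-th row above row $R$. This marks at most $w^2+O(N)\le\beta\ell$ cells. Mark further cells inside each $W_i$ until it has exactly $\beta\ell$ marked cells. Each marked cell holds one Party B voter, and each other cell of the grid holds one Party A voter.

\step{From an assignment to a plan.}
Suppose $\varphi$ is satisfiable, and take $Z$ from Lemma~\ref{lem:steiner}(b). The sets $W_1,\dots,W_{k-1}$ and $W_k\cup Z$ are connected. Each has $\ell$ cells, of which $\beta\ell$ are marked, so they are $k$ competitive districts.

Let district $k+1$ be the rest of the first $(k\ell+\ell')/N$ rows. It has $\ell'$ cells and contains the whole of the last of these rows. Each of its cells outside the box reaches that row by moving straight down. Each of its cells inside the box can first leave the box by Lemma~\ref{lem:steiner}(b). So this district is connected. The remaining districts are stripes of $\ell'/N$ rows.

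\step{From a plan to an assignment.}
Let $X$ be the union of $k$ competitive districts of an $\eps$-valid plan.

\step{Observation 1:} $|X|=k\ell$, and $X$ contains every marked cell. Indeed, there are $\beta k\ell$ marked cells, so $\beta k\ell\ge B(X)\ge\beta|X|\ge\beta k\ell$.

\step{Observation 2:} $X$ contains $Y$. Any other district avoids the marked cells. If it met $Y$, the marked rows would confine it to fewer than $g$ rows, and it would have fewer than $(1-\eps)P/d$ voters.

\step{Observation 3:} $X$ is connected. Each of its $k$ districts has at least $\beta(1-\eps)P/d>w^2\ge|T|$ marked cells, and therefore meets the connected set $Y\subseteq X$.

\medskip
By Observations 1 and 2, $X$ consists of $Y\cup T$ and exactly $K$ other cells. Map each cell of the grid to the nearest cell of the box. This map sends adjacent cells to equal or adjacent cells, fixes $T$, and sends $Y$ into the top row of the box, which lies in $T$. The image of $X$ is thus a connected set made of $T$ and at most $K$ other cells. By Lemma~\ref{lem:steiner}(a), $\varphi$ is satisfiable.

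The reduction takes polynomial time and has $\sqrt n=O(m)$, which gives both lower bounds.
\end{proof}

The case $k=d$, which is the one used in the reduction of \cite{CHS}, becomes hard with a single exceptional cell. The proof is in Appendix~\ref{apdx:heavy}.

\begin{cor}[All Districts Competitive]\label{cor:heavy}
Fix $\eps\in[0,1)$ and $d\ge2$. Then $(d,d)$-Competitive is NP-complete on square grids in which one cell has $O(n)$ voters, every other cell has one voter, and horizontal stripes form an $\eps$-valid plan.
\end{cor}

\subsection{Ties versus unanimity}

We now prove Theorem~\ref{thm:gap}. Almost all of the state will be a \emph{field} of two-cell unanimous districts laid like bricks. Shifting the pairs in every row by one cell turns them into ties. A small \emph{lock} permits this shift only if a given instance of Exact Cover has a solution.

An instance of Exact Cover consists of nonempty sets $F_1,\dots,F_m\subseteq\{1,\dots,q\}$. It is NP-hard to decide whether some of them partition $\{1,\dots,q\}$ \cite{K}. By duplicating every element, we may assume that $q$ and all $|F_j|$ are even. We add the set $F_0=\{1,\dots,q\}$, which is a trivial exact cover on its own.

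Since $P/d=4$ and $\eps<\frac14$, every district of an $\eps$-valid plan has exactly four voters. A cell with four voters is then a district by itself, and we call it a \emph{wall}. Every cell not described below is a wall.

\step{Wires.}
A \emph{wire} is an induced path of at least ten cells that runs between two further cells, called \emph{nodes}. Each node is adjacent to one end cell of the wire, and all other neighbors of the wire are walls. There are three kinds of wire, with these populations:
\[
\text{\emph{light}: }1,3,1,3,\dots,3,1;\qquad
\text{\emph{heavy}: an odd number of 2s};\qquad
\text{\emph{twin}: an even number of 2s}.
\]
If the length of the path has the wrong parity, we use the sequence that is one term shorter and spread its fourth term over two cells, as $3=2+1$ or $2=1+1$. A node \emph{takes} a wire if its district contains the adjacent end cell.

\begin{lemma}\label{lem:wire}
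In a valid plan, the district of a node extends into an incident wire by at most the end cell. A light or heavy wire is taken by exactly one of its nodes, and a twin wire by both or neither. Conversely, if end cells are removed according to these rules, the rest of the wire splits into districts.
\end{lemma}
\begin{proof}
The first two cells at either end hold four voters and the node holds at least one, which gives the first statement. The cells that are not taken therefore form whole districts, so their population is divisible by $4$. The three kinds of wire have total population $1$, $2$ and $0$ modulo $4$, and their end cells have population $1$, $2$ and $2$. The rules follow. For the converse, pair off consecutive terms of the remaining sequence.
\end{proof}

Let $h=(\kappa(q+m))^5$ for a large even constant $\kappa$, and let $N=h^2$. The state consists of $h$ identical horizontal bands of $h$ rows. We describe one band, with its rows numbered from $1$. Put $R=h-22q-24$, which is even.

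\step{The field.}
For $1\le i\le R$ let $a_i=11(i+2)$, so that $a_i\equiv i\pmod2$. The cells $(i,x)$ with $a_i\le x\le N-1$ have population $2$, and $(i,N)$ has population $1$. The cell $(i,a_i)$ is a node, called \emph{port} $i$. A \emph{brick} is a pair $\{(i,x),(i,x+1)\}$ with $a_i\le x\le N-2$ and $x\equiv i\pmod 2$. Along each row, the bricks are alternately all Party A and all Party B. Every voter outside the bricks supports Party A.

\step{The lock.}
We draw the lock in coarse coordinates, writing $[y,x]$ for the cell $(R+11y,11x)$.
\begin{itemize}
\item Each set $F_j$ has a \emph{loop}, the boundary of a rectangle spanning coarse rows $1$ to $2q+2$. Its right side is in coarse column $R+3+3j$. Its left side is in coarse column $c_j$, where $c_0=2$ and $c_j=R+2+3j$ for $j\ge1$.
\item Each element $e$ has a \emph{bus}, the segment from $[2e+1,1]$ to $[2e+1,R+3+3m]$. Every cell where a bus meets a loop is a node of population $1$, called a \emph{crossing}.
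\item For each $e\in F_j$ there are two nodes of population $2$: a \emph{tap} $[2e,c_j]$ on loop $j$, and a \emph{junction} $[2e+1,c_j-1]$ on bus $e$. They are joined by a wire with one bend, at $[2e,c_j-1]$.
\item For each $i\le R$, loop $0$ has a further tap of population $2$ at $[1,i+2]$. A vertical wire joins it to port $i$.
\end{itemize}
The nodes cut the loops and buses into wires. Loop wires are light, and bus wires are heavy. The wires in the last two items are called \emph{links}. Each loop has an even number of taps, which we number consecutively around the loop. The kind of a link is given by this table.
\begin{center}
\begin{tabular}{l|cc}
 & to a junction & to a port\\ \hline
from an even tap & twin & heavy\\
from an odd tap & heavy & twin
\end{tabular}
\end{center}
The factor $11$ keeps distinct wires nonadjacent and gives each at least ten cells. The link to port $i$ touches the field only at that port, because the field rows below row $i$ begin at least $11$ columns further right. The lock fits within the $N$ columns, and the last row of the band consists of walls, so different bands do not interact.

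\begin{lemma}\label{lem:lock}
In a valid plan, if some port takes its link, then the Exact Cover instance has a solution. Conversely, the lock without the ports can always be split into districts, in polynomial time. If the instance has a solution, then the lock together with all the ports can also be split into districts.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wire}, the district of a node other than a port consists of the node and the end cells it takes. It has four voters exactly under the following conditions.
\begin{itemize}
\item A crossing takes one loop wire and one bus wire.
\item A tap takes both loop wires and not its link, or its link alone.
\item A junction takes exactly one of its wires.
\end{itemize}

Direct each loop wire toward the node that takes it. The direction around the loop is preserved at crossings and reversed at taps. So each loop has exactly two possible states. We call it \emph{on} if the taps that take their links are the even ones, and \emph{off} if they are the odd ones. By the table, a junction takes its link exactly when the corresponding loop is on. A port takes its link exactly when loop $0$ is off.

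Consider a bus with $b$ nodes and $b-1$ wires. Each of its nodes takes exactly one bus wire or link, and each bus wire is taken once. Hence exactly one of its junctions takes its link. The loops that are on therefore form an exact cover. If a port takes its link, this cover does not use $F_0$, and so it is a solution.

Conversely, given an exact cover, switch on exactly its loops. On each bus, give every wire to its node farther from the one junction that takes its link. All the conditions above then hold, and Lemma~\ref{lem:wire} completes the partition. For the cover $\{F_0\}$ no port is used. For a solution, every port forms a district with the end cell of its link.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The construction has polynomial size. We check three properties.

\step{Observation 1:} A $0$-valid plan can be computed in polynomial time. Use the walls, the bricks, and the partition of each lock without its ports. In each pair of field rows $2r-1,2r$, exactly one row has a cell left over in column $N-1$. Join it to the two cells of these rows in column $N$. Every district now has four voters. In particular, $d=P/4$ is an integer.

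\step{Observation 2:} If the Exact Cover instance has a solution, we are in the \textsc{Yes} case. Use the partition of each lock together with its ports. In field row $i$, use the pairs $\{(i,x),(i,x+1)\}$ with $a_i<x\le N-2$ and $x\not\equiv i\pmod2$. Again exactly one of the rows $2r-1,2r$ has a cell left over in column $N-1$, and we treat it as before.

Every pair except possibly the last in its row straddles two consecutive bricks, and is tied. So each field row has $O(h)$ cells outside tied districts. Each band has only $O(q)$ other rows. In total, $O(qh^3)$ cells lie outside tied districts. Since $d\ge N^2/4=h^4/4$ and $h^{1/5}\ge\kappa q$, this is at most $d^{4/5}$ for large $\kappa$.

\step{Observation 3:} If the instance has no solution, we are in the \textsc{No} case. Take any $\eps$-valid plan. By Lemma~\ref{lem:lock}, no port takes its link. We show by induction on $x$ that every brick $\{(i,x),(i,x+1)\}$ is a district.

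Consider the neighbors of $(i,x)$ to the left, above and below. By parity, any of them that lies in the field is the right cell of a brick starting in column $x-2$ or $x-1$, and that brick is a district by induction. Any other such neighbor is a wall, or the end cell of a link that $(i,x)$ does not take. The district of $(i,x)$ needs two more voters, so it contains $(i,x+1)$ and nothing else.

Thus all bricks are districts. They are unanimous and contain all the Party B voters, so every district is unanimous.
\end{proof}

\subsection{Discussion of Complexity Results}

The two theorems are complementary. Theorem~\ref{thm:unit} has equal cells and as few as two districts, but it uses the exact edge of the vote band. Theorem~\ref{thm:gap} applies to every $\delta<\frac12$ at once, but it has many districts, each of at most four cells. Multiplying all its populations by a common integer changes neither case, so the districts can be given as many voters as we like.

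Theorem~\ref{thm:gap} needs unequal cells. Suppose a unit grid has a $0$-valid plan with at least $(1-\eta)d>0$ tied districts. Then $s=n/d$ is even, so $N$ is even and the grid has a Hamiltonian cycle. The statewide share $\rho$ of the smaller party lies in $[\frac{1-\eta}2,\frac12]$. As an arc of $s$ cells slides around the cycle, its number of voters from that party changes by at most one per step and averages $\rho s$. Some arc therefore has $\lceil\rho s\rceil\le s/2$ such voters. Cutting the rest of the cycle into arcs gives, in polynomial time, a $0$-valid plan with an $\frac\eta2$-VBC district.

\section{Algorithms}

We now show that both the time bound and the range of $k$ in Theorem~\ref{thm:unit} are best possible. The first follows from a standard dynamic program.

\begin{prop}\label{prop:dp}
For fixed $d$, both maximization problems can be solved on unit grids in time $2^{O(\sqrt n)}$.
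\end{prop}
\begin{proof}
Assign the cells to districts row by row. After each row, record the district of each cell in that row, and which of these cells are already connected within their district. This connectivity partition is noncrossing by planarity, so there are at most $d^N4^N$ possibilities. For each district, also record its three voter counts, which show whether it has begun. A component may fail to continue into the next row only if it is the only component of its district, and that district may then receive no more cells. After the last row, check that each district is one component of legal population, and count the competitive ones. There are $2^{O(N)}n^{O(d)}$ states, each with at most $d^N$ transitions.
\end{proof}

\begin{thm}[Fully Competitive Plans]\label{thm:all}
Fix $d\ge2$ and $\eps\in(0,1)$. For all sufficiently large $N$, an $N\times N$ unit grid has an $\eps$-valid plan with all $d$ districts competitive if and only if the whole state, viewed as one district, is competitive. Such a plan can be found in $O(n)$ time.
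\end{thm}

The proof uses the following lemma, proved in Appendix~\ref{apdx:split}. Write $n_t$ for the number of voters of type $t\in\{A,B,S\}$.

\begin{lemma}[Splitting Each Type]\label{lem:split}
Fix $d\ge2$ and $c>0$, and let $N$ be sufficiently large. In $O(n)$ time one can partition a unit grid into $d$ connected districts, treating the three voter types one at a time in any order. For each type $t$ one may choose either of these guarantees.
\begin{enumerate}[label=(\alph*)]
\item Each district receives $n_t/d+O(N^{7/4})$ voters of type $t$.
\item If $n_t\ge cn$, the districts receive exactly $x_1,\dots,x_d$ voters of type $t$. Here $x_1,\dots,x_d$ are any integers with sum $n_t$ and $|x_j-n_t/d|\le n_t/(5d^2)$. They may depend on the outcome for earlier types.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
A disjoint union of competitive sets is competitive, so the condition is necessary. Suppose it holds, and assume by symmetry that $n_A\ge n_B$. Write $A_j,B_j,S_j$ for the counts in district $j$. In every case below, each district receives $n_t/d+o(n)$ voters of each type $t$. So for large $N$ the prescribed counts are close enough for Lemma~\ref{lem:split}(b), and the plan is $\eps$-valid.

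\step{Swing.}
If $n_A\le n/3$, use (a) for all types. Neither party then has half the voters of any district, so every district is swing. Otherwise use (a) for types $B$ and $S$. Write $n_A-n_B=\theta n_S$ with $\theta\in[0,1]$. Round each $\theta S_j$ up or down to an integer $z_j$, so that $\sum_jz_j=n_A-n_B$. Use (b) to set $A_j=B_j+z_j$. Since $0\le z_j\le S_j$, every district is swing.

\step{Vote band.}
Let $\beta=\frac12-\delta$ and $\rho=n_B/n\in[\beta,\frac12]$. Choose an even integer $s=n/d+O(1)$ such that $\beta s$ is an integer. Using (b) for both parties, give each of the first $d-1$ districts $s$ voters, of whom $\lfloor\rho s\rfloor$ support Party B. These districts are competitive because $\beta s\le\lfloor\rho s\rfloor\le s/2$. In the last district, the share of Party B lies between $\rho$ and $\rho+O(1/n)$. This is within the band if $\delta>0$. If $\delta=0$, then $\rho=\frac12$, no rounding occurs, and the last district is tied too.
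\end{proof}

\section{Conclusion}

On unit grids with a fixed number of districts and fixed tolerance $\eps\in(0,1)$, the complexity of $(k,d)$-Competitive is now settled: it is NP-complete for $1\le k<d$ and takes linear time for $k=d$. The easy case is consistent with the experiments of \cite{CHS}, which found fully competitive plans for two closely divided states, although our plans make no attempt to be compact. With many districts, cells of one to four voters and $\eps<\frac14$, the hardness survives any widening of the vote band short of unanimity.

We leave open whether the $d^{4/5}$ exceptional districts in Theorem~\ref{thm:gap} can be eliminated, and whether fully competitive plans are hard to find on unit grids when $d$ is part of the input.

\appendix

\section{Further Proofs}

\subsection{Hardness of connecting terminals}\label{apdx:steiner}

We prove Lemma~\ref{lem:steiner}, following the plan of Garey and Johnson \cite{GJ}. Write $\tau(G)$ for the size of a minimum vertex cover of a graph $G$.

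\step{A vertex cover instance.}
Discard tautological clauses. Repeatedly delete variables that do not occur with both signs, together with their clauses. Every literal now occurs at most twice. We may assume a clause remains, since otherwise $\varphi$ is satisfiable and a one-cell box with $K=0$ will do.

Apply the usual reduction. Each variable becomes an edge between its two literals. Each clause of size $j$ becomes a $j$-clique, whose vertices are joined to the corresponding literals. The resulting graph $G$ has maximum degree at most $3$. Let $t_0$ be the number of variables plus the sum of $j-1$ over all clauses. Then $\tau(G)\ge t_0$, with equality exactly when $\varphi$ is satisfiable.

Each replacement is a planar graph of constant size with at most three outgoing edges. After refining the grid by a constant factor and adding a margin, we therefore obtain a drawing of $G$ along grid lines, without crossings and away from the boundary.

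Refine once more by a factor $3$, and call the resulting square grid graph $\Gamma$. Its side is $O(m)$. On each edge of $G$ choose one unit segment of the previous grid, and subdivide the edge at the two new points of that segment. Call the resulting graph $H$, and call its vertices \emph{switches}. Subdividing an edge twice raises $\tau$ by exactly one. So with $t=t_0+|E(G)|$ we have $\tau(H)\ge t$, with equality exactly when $\varphi$ is satisfiable.

The margin and the last refinement ensure three properties. The points of $\Gamma$ inside any one face of the drawing induce a connected subgraph. Each subdividing vertex has a neighbor in the face on either side of its edge. Each other switch, having degree at most $3$, has a neighbor in some face.

\step{Nets.}
We define edge-disjoint subgraphs of $\Gamma$, called \emph{nets}. The net of an edge of $H$ is the path that draws it. The net of a face is a spanning tree of the points inside the face, together with all edges of $\Gamma$ from these points to switches. For the outer face we choose a tree that contains the top side of $\Gamma$. Every point other than a switch belongs to exactly one net. Let $p$ be the number of nets.

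A set $M$ of switches divides the nets into \emph{classes}, under the equivalence relation generated by sharing a switch of $M$.

\begin{claim}\label{cl:cover}
There is only one class if and only if $M$ is a vertex cover of $H$.
\end{claim}
\begin{proof}
The net of an uncovered edge is a class by itself. Conversely, let $M$ be a vertex cover. It contains a subdividing vertex of every edge of $G$, and this vertex lies in the nets of the faces on both sides. The dual of a plane graph is connected, so all face nets are in one class. Every edge net contains a switch of $M$, and that switch lies in a face net.
\end{proof}

\step{The terminals.}
Scale $\Gamma$ by a factor $40$, and let the box consist of all integer points of the resulting square, viewed as cells. Let $T$ consist of the cells on the scaled nets, except for the switches and the four neighbors of each switch. Then $T$ contains the top row, and it has exactly $p$ components, one for each net. Put
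\[
K=p-1+2t .
\]
As $p\le|E(\Gamma)|$ and $t\le|V(\Gamma)|$, we have $K\le w^2$. A set of cells \emph{touches} a net if it is adjacent to the corresponding component of $T$.

\begin{claim}\label{cl:cost}
Let $Q$ be a connected set of cells outside $T$ that touches exactly $j\ge2$ nets. If $|Q|\le38$, then these nets share a switch, $j\le4$, and $|Q|\ge j+1$. If $|Q|>38$, then $|Q|\ge3j$.
\end{claim}
\begin{proof}
Suppose $|Q|\le38$. For each of the $j$ nets, choose a cell of its component adjacent to $Q$, and a scaled edge of the net containing that cell. The chosen cells are at pairwise distance less than $40$, so any two of the edges share an endpoint. Since $\Gamma$ has no triangles, they all share one endpoint. Hence $j\le4$, and that endpoint is a switch because it lies in two nets.

The chosen cells lie in $j$ different axis directions from the switch, each at distance at least $2$. So their horizontal and vertical extents sum to at least $2j$, and any connected set containing them has at least $2j+1$ cells. This gives $|Q|+j\ge2j+1$.

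If $|Q|>38$, traverse a spanning tree of $Q$ and cut the walk into at most $\lceil2|Q|/38\rceil\le3|Q|/38$ connected pieces of at most $38$ cells. Each piece touches at most four nets, so $j\le12|Q|/38\le|Q|/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steiner}(a)]
Suppose $T\cup Z$ is connected. Consider the components $Q$ of $Z$ that touch $j_Q\ge2$ nets. They join the $p$ components of $T$, so $\sum_Q(j_Q-1)\ge p-1$. Let $I$ be the number of them with at most $38$ cells, and let $J$ be the sum of $j_Q-1$ over the larger ones. By Claim~\ref{cl:cost},
\[
|Z|\ \ge\ \sum_Q(j_Q-1)+2I+2J\ \ge\ p-1+2(I+J).
\]
Let $M$ consist of the switches that Claim~\ref{cl:cost} assigns to the small components. It leaves at most $J+1$ classes, since the large components join these classes into one. The set of all switches leaves one class. So as long as two classes remain, some switch lies in nets of different classes, and adding it to $M$ reduces their number. After at most $J$ additions, Claim~\ref{cl:cover} gives a vertex cover of size at most $I+J$. Hence $|Z|\ge p-1+2\tau(H)\ge K$. If $|Z|\le K$, then $\tau(H)=t$, and $\varphi$ is satisfiable.
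\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steiner}(b)]
Take a vertex cover of size $t$ and process its switches in turn, starting from $Z=\emptyset$. Suppose the nets at the current switch lie in $j$ components of $T\cup Z$. If $j=1$, do nothing. Otherwise add to $Z$ the switch and $j$ of its neighbors, one leading along a net to each of these components. This adds $(j-1)+2$ cells and reduces the number of components by $j-1$. By Claim~\ref{cl:cover}, we end with $T\cup Z$ connected and $|Z|\le p-1+2t=K$. The lower bound in the proof of (a) gives $|Z|=K$.

Call a cell of the box \emph{free} if it is not in $T\cup Z$, and call a scaled edge of $\Gamma$ \emph{full} if it has no free cell. The full edges form a forest, because each net is acyclic once its switches are removed and we only ever joined distinct components. Every edge that is not full has a free cell in its interior.

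The interior of each scaled unit square of $\Gamma$ is free. Every other free cell is adjacent to such an interior, or is an unused switch, whose four neighbors are free. A forest does not separate the plane, so from any square we can reach the outside of the box by crossing only edges that are not full. The top side is full, so we leave by one of the other three sides.
\end{proof}

\subsection{Hardness with one exceptional cell}\label{apdx:heavy}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Repeat the construction of Theorem~\ref{thm:unit} with $k=d-1$, but define $P=n/(1-\beta(1-\mu))$. Then $\ell'=(1-\mu)P$ and $P=n+\beta\ell'$. Add $\beta\ell'$ Party B voters to the bottom right cell, so that $P$ is the total population. There are $(1-\beta)\ell'/N$ rows below row $k\ell/N$, so the box lies above the last row for large $\kappa$. Taking $d-1$ stripes of $\ell/N$ rows, and the remaining rows as the last district, gives an $\eps$-valid plan.

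If $\varphi$ is satisfiable, form the first $d-1$ districts as before. The rest of the grid is connected by the same argument. It has $\ell'$ voters, of whom $\beta\ell'$ support Party B, so it is competitive too.

Conversely, suppose all $d$ districts are competitive, and let $X$ be the union of the $d-1$ districts that avoid the exceptional cell. Every cell of $X$ has one voter, and its only Party B voters are in marked cells. So Observations 1--3 in the proof of Theorem~\ref{thm:unit} apply unchanged, and $\varphi$ is satisfiable.
\end{proof}

\subsection{Splitting each voter type}\label{apdx:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
We give each column a label in $\{1,\frac32,2,\dots,d\}$, which determines how its cells are assigned.
\begin{itemize}
\item In a column with integer label $j$, district $i$ receives row $i$ if $i<j$, and row $N-d+i$ if $i>j$. District $j$ receives the rest.
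\item In a column with label $j+\frac12$, district $i$ receives row $i$ if $i\le j$, and row $N-d+i$ if $i>j$. The other cells are left unassigned and are called \emph{$j$-optional}.
\end{itemize}
Call a labeling \emph{admissible} if adjacent integer labels differ by at most one, and each label $j+\frac12$ stands between a $j$ and a $j+1$. Under an admissible labeling, each district has a nonempty interval in every column, and its intervals in adjacent columns share a row. So it is connected. Every $j$-optional cell has a horizontal neighbor in district $j$ and another in district $j+1$. It can thus be given to either one, independently of all other optional cells.

\step{Choosing the labels.}
The following periodic pattern, of period $4d$, is admissible:
\[
1,\ 1,\ 1,\ \tfrac32,\ \dots,\ d-\tfrac12,\ d,\ d,\ d,\ d-\tfrac12,\ \dots,\ \tfrac32 .
\]
Here the dots stand for steps of $\frac12$. Let $f_\lambda$ be the frequency of the label $\lambda$. It is $3/(4d)$ for $\lambda\in\{1,d\}$ and $1/(2d)$ otherwise.

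Divide the columns into $\Theta(\sqrt N)$ slabs of $\Theta(\sqrt N)$ consecutive columns. Each slab will use one of the $4d$ shifts of the pattern. For a slab and a shift, define an error vector indexed by pairs $(\lambda,t)$. Its entry is the number of voters of type $t$ in the slab's columns labeled $\lambda$, minus $f_\lambda$ times the number of voters of type $t$ in the slab. This vector has Euclidean norm $O(N^{3/2})$, and its average over the shifts is zero.

Process the slabs in order, each time choosing a shift whose error vector has nonpositive inner product with the sum so far. The final sum has squared norm $O(\sqrt N\cdot N^3)$, so its entries are $O(N^{7/4})$. To make the labeling admissible, replace the labels of $O(d)$ columns around each slab boundary by interpolating integers, and round any half-integer label in the first or last column. This affects $O(N^{3/2})$ cells. The columns labeled $\lambda$ now hold $f_\lambda n_t+O(N^{7/4})$ voters of each type $t$.

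\step{Assigning the optional cells.}
Fix a type $t$ and an index $j<d$. The number of $j$-optional voters of type $t$ is $n_t/(2d)+O(N^{7/4})$. Apart from these, districts $1,\dots,j$ together receive
\[
\Big(\frac jd-\frac1{4d}\Big)n_t+O(N^{7/4})
\]
voters of type $t$, and this number does not depend on how the other optional cells are assigned.

For (a), give district $j$ half of the $j$-optional voters of type $t$, rounded down, for each $j<d$. For (b), give it the number that brings the total of districts $1,\dots,j$ to $x_1+\dots+x_j$. This number differs from $n_t/(4d)$ by at most $n_t/(5d)+O(N^{7/4})$. When $n_t\ge cn$ and $N$ is large, it therefore lies between zero and the number available. In both cases the remaining $j$-optional voters of type $t$ go to district $j+1$. The choices for different types concern disjoint sets of cells, and all steps take $O(n)$ time for fixed $d$.
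\end{proof}

\end{document}
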